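# The Growth Factor of Minimax Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression with square loss, where $T$ covariates spanning $\mathbb R^d$ are known in advance and the $t$th label lies in $[-B_t,B_t]$. The minimax strategy is known in closed form when the bounds $B_t$ are compatible with the covariates. Every design has compatible bounds, and we ask how uneven they must be. We call the least possible value of $\max_tB_t/\min_tB_t$ the growth factor, and prove that its worst case is $(\Theta(T/d))^{d/2+1/4}$.

For fixed $d$ and stationary ergodic covariates with all moments finite and a nonsingular second moment matrix, the growth factor is almost surely $T^{\rho-1+o(1)}$, where $\rho$ is the top eigenvalue of an explicit kernel. The exponent vanishes exactly when the covariates lie on $d$ lines through the origin. The supremum of $\rho$ is the maximal projection constant of $d$-dimensional normed spaces, so the worst exponent is $1/3$ in the plane and $(\sqrt5-1)/2$ in three dimensions. Finally, for fixed $d$, every design can be reordered so that its growth factor is $T^{o(1)}$.

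## 1 Introduction

Online linear regression can be posed as a game. Both players know a design $x_1,\dots,x_T\in\mathbb R^d$, which we always assume spans $\mathbb R^d$, and a *box* of label bounds $B_1,\dots,B_T>0$. In round $t$ the learner predicts $p_t\in\mathbb R$ and the adversary answers with $y_t\in[-B_t,B_t]$. The learner tries to minimize the regret

$$\sum_{t=1}^T(p_t-y_t)^2-\min_{\theta\in\mathbb R^d}\sum_{t=1}^T(\theta^\top x_t-y_t)^2 .$$

Bartlett et al. [2015] solved this game exactly for certain boxes. Let $\Pi_t=\sum_{s\le t}x_sx_s^\top$ and $S_t=\sum_{s\le t}y_sx_s$, and define

$$P_T=\Pi_T^{-1},\qquad P_{t-1}=P_t+P_tx_tx_t^\top P_t. \tag{1}$$

The strategy MMS predicts $\hat y_t=x_t^\top P_tS_{t-1}$. It is minimax under the *box condition*

$$B_t\ \ge\ \sum_{s<t}|x_t^\top P_tx_s|\,B_s\qquad\text{for all }t. \tag{B}$$

Malek and Bartlett [2018] showed that (1) can be run forwards from $P_0$. The box condition is also among the assumptions under which they prove optimality against adaptively chosen covariates and horizons.

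Condition (B) is usually read as a restriction on the design. However, it is triangular, so every design satisfies it for some box. The smallest such box with all bounds at least one is

$$B_t^*=\max\Big\{1,\ \sum_{s<t}|x_t^\top P_tx_s|\,B_s^*\Big\}.$$

By induction, every box satisfying (B) has $B_t\ge B_t^*\min_sB_s$. Hence the *growth factor*

$$G(x_1^T):=\max_tB_t^*$$

is the least value of $\max_tB_t/\min_tB_t$ at which the exact solution applies. We ask how large it is.

**Our contributions.** Section 2 checks that (B) is necessary for MMS to be minimax, apart from boundary cases. We then prove three results.

- The largest growth factor lies between $(T/(200d))^{d/2+1/4}$ and $(5T/d)^{d/2+1/4}$ (Theorem 1).
- For fixed $d$, a covariate sequence with a limit law $\mu$ and subpolynomial norms has $G=T^{\rho(\mu)-1+o(1)}$ (Theorem 2). Unless $\mu$ is carried by $d$ lines, no box of bounded or polylogarithmic ratio satisfies (B) for large $T$. Maximizing $\rho(\mu)$ is the same problem as computing the maximal projection constant (Theorem 3).
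- Every design has an ordering with $\ln G=O_d(\sqrt{\ln T\ln\ln T})$ (Theorem 4).

**Related work.** Logarithmic regret for this problem goes back to Vovk [2001] and Azoury and Warmuth [2001]. Takimoto and Warmuth [2000] solved the game with a constant covariate, where $G=1$. Gaillard et al. [2019] describe (B) as stringent and give a different forecaster whose worst-case regret has the optimal leading term without it. Qian et al. [2024] obtain such bounds from design-dependent priors. Chen et al. [2026] show that for $d\ge2$, sublinear regret is impossible without information about future covariates. We know of no earlier estimate of how far (B) is from holding.

The name is borrowed from Gaussian elimination, as is the division into worst case, typical case and pivoted order [Wilkinson, 1961; Trefethen and Schreiber, 1990].

## 2 The Box Condition

Write $|\cdot|$ for the Euclidean norm, and set

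$$h_t=x_t^\top P_tx_t,\qquad Q_t=P_t^{-1},\qquad z_t=x_t/\sqrt{1+h_t}.$$

From (1) and the Sherman–Morrison formula,

$$P_{t-1}x_t=(1+h_t)P_tx_t,\qquad Q_t=Q_{t-1}+z_tz_t^\top,\qquad h_t=z_t^\top P_{t-1}z_t. \tag{2}$$

In particular $\det Q_t=(1+h_t)\det Q_{t-1}$. Summing backwards from $Q_T=\Pi_T$ gives

$$Q_t=\Pi_t+\sum_{s>t}h_sz_sz_s^\top, \tag{3}$$

so $Q_t\succeq\Pi_t$ and $h_t\le1$. An invertible linear map of the covariates changes none of the numbers $x_t^\top P_tx_s$, so we may choose coordinates freely. These facts are from Bartlett et al. [2015] and Malek and Bartlett [2018], as is the sufficiency part of the next lemma.

**Lemma 1.** *MMS is optimal after every history if and only if (B) holds. If none of the inequalities in (B) is an equality, then MMS attains the value of the game if and only if (B) holds.*

*Proof.* By (1),

$$S_t^\top P_tS_t=S_{t-1}^\top P_{t-1}S_{t-1}-\hat y_t^2+2\hat y_ty_t+h_ty_t^2.$$

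The best linear predictor has loss $\sum_ty_t^2-S_T^\top P_TS_T$. Therefore the regret of arbitrary predictions is $\sum_t[h_ty_t^2+(p_t-y_t)^2-(\hat y_t-y_t)^2]$.

Define continuous functions $D_t$ of $S_t$ by $D_T=0$ and

$$D_{t-1}=\min_p\max_{|y_t|\le B_t}\big[h_t(y_t^2-B_t^2)+(p-y_t)^2-(\hat y_t-y_t)^2+D_t\big].$$

Taking $p=\hat y_t$ shows that $D_t\le0$. MMS is optimal after a history exactly when $D_t=0$ there.

Under (B) we always have $|\hat y_t|\le B_t$. Averaging the bracket over $y_t=\pm B_t$ with mean $\hat y_t$ then gives $D_t=0$ by backwards induction.

Now suppose that (B) first fails in round $t$. Choose $y_s^*\in\{\pm B_s\}$, $s<t$, so that $\hat y_t>B_t$. Predicting $B_t$ shows that $D_{t-1}<0$ on this history, which proves the first claim.

If the earlier inequalities are strict, the deficit propagates to $D_0$. Suppose that $D_s<0$ along $y^*$. If $x_s=0$, then $D_{s-1}\le D_s<0$. Otherwise $h_s>0$, and at $p=\hat y_s$ the bracket is negative except possibly at $y_s=-y_s^*$, where it is at most zero. Since $|\hat y_s|<B_s$, a small move of $p$ towards $-y_s^*$ makes the bracket negative near that endpoint. By compactness it stays negative elsewhere, so $D_{s-1}<0$. □

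The next lemma limits how fast $Q_t$ can grow. Its potential is familiar from adaptive gradient methods [Duchi et al., 2011]. Let $\kappa_t=1+\frac12\sqrt{t/d}$.

**Lemma 2.** *In coordinates with $Q_0=I$, we have $\operatorname{tr}Q_t^{1/2}\le d\kappa_t$. Consequently, in any coordinates,*

$$\det Q_t/\det Q_0\le\kappa_t^{2d}\qquad\text{and}\qquad\sum_{s\le t}h_s\le4d\ln\kappa_t.$$

*Proof.* By concavity of $Q\mapsto\operatorname{tr}Q^{1/2}$,

$$\operatorname{tr}Q_s^{1/2}-\operatorname{tr}Q_{s-1}^{1/2}\le\tfrac12z_s^\top Q_{s-1}^{-1/2}z_s\le\tfrac12\sqrt{h_s}\,|z_s|.$$

Equation (3) at time $0$ gives $\sum_sh_s|z_s|^2=d$, so the first $t$ increments sum to at most $\frac12\sqrt{dt}$. The other claims follow from the AM–GM inequality and $h_s\le2\ln(1+h_s)$. □

## 3 Tracking the Reachable Parameters

The absolute values in (B) are easier to handle through the set of parameters that MMS can reach,

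$$\Theta_t=\{P_tS_t:\ |y_s|\le B_s^*\text{ for all }s\le t\}.$$

For a compact, convex, symmetric set $K$, define

$$F_t(K)=P_t\big(Q_{t-1}K+z_tz_t^\top K\big),$$

where the sum is a Minkowski sum. The map $F_t$ preserves inclusions, sums and dilations, and $K\subseteq F_t(K)$ by (2).

Let $F_{s,t}=F_t\circ\dots\circ F_{s+1}$ and $E_t=\{\theta:\theta^\top Q_t\theta\le1\}$. The *amplification* $A(s,t)$ is the least $a$ with $F_{s,t}(E_s)\subseteq aE_t$. It does not depend on coordinates, and $A(r,t)\le A(r,s)A(s,t)$ for $r\le s\le t$.

**Lemma 3.** *For every design:*

1. *$\Theta_{t-1}\subseteq\Theta_t$, and $B_t^*\ge|x_t^\top\theta|/(1+h_t)$ for all $\theta\in\Theta_{t-1}$;*
2. *$B_t^*\le\max\big\{1,\ \sum_{s<t}\sqrt{h_sh_t}\,A(s,t-1)\big\}$;*
3. *$A(s,t)\le(\det Q_t/\det Q_s)^{1/2}$.*

*Proof.* Let $b_t=\sum_{s<t}|x_t^\top P_tx_s|B_s^*$. By (2), $b_t=\max_{\theta\in\Theta_{t-1}}x_t^\top\theta/(1+h_t)$, and so $z_tz_t^\top\Theta_{t-1}=[-b_t,b_t]x_t$. Also $Q_t\Theta_t=Q_{t-1}\Theta_{t-1}+[-B_t^*,B_t^*]x_t$ and $b_t\le B_t^*\le b_t+1$. Hence

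$$F_t(\Theta_{t-1})\subseteq\Theta_t\subseteq F_t(\Theta_{t-1})+[-1,1]P_tx_t.$$

This proves the first claim.

Since $P_sx_s\in\sqrt{h_s}E_s$ and $\Theta_0=\{0\}$, iterating the right inclusion gives

$$\Theta_{t-1}\subseteq\Big(\sum_{s<t}\sqrt{h_s}\,A(s,t-1)\Big)E_{t-1}.$$

The maximum of $x_t^\top\theta$ on $E_{t-1}$ is $\sqrt{h_t(1+h_t)}$, and the second claim follows.

For the third, take $\theta,\theta'\in E_{t-1}$ and any $v$. By Cauchy–Schwarz,

$$v^\top(Q_{t-1}\theta+z_tz_t^\top\theta')\le\sqrt{v^\top Q_{t-1}v}+\sqrt{h_t}\,|v^\top z_t|\le\sqrt{1+h_t}\,\sqrt{v^\top Q_tv}.$$

Thus $A(t-1,t)\le\sqrt{1+h_t}$, and we multiply these bounds. □

## 4 Calculating the Worst Case

**Theorem 1.** *For all $T\ge d\ge1$, the supremum over designs spanning $\mathbb R^d$ satisfies*

$$\Big(\frac{T}{200d}\Big)^{d/2+1/4}\le\ \sup_{x_1^T}G(x_1^T)\ \le\Big(\frac{5T}{d}\Big)^{d/2+1/4}.$$

*Moreover, every such design has $B_t^*\le e\sqrt t\,\kappa_t^{d-1/2}$ for all $t\le T$.*

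*Proof of the upper bound.* Take $Q_0=I$. The terms $h_s/\det Q_s=1/\det Q_{s-1}-1/\det Q_s$ sum to at most one. By Lemma 3 and Cauchy–Schwarz,

$$B_t^*\le\max\Big\{1,\ \sqrt{h_t\det Q_{t-1}}\sum_{s<t}\sqrt{h_s/\det Q_s}\Big\}\le\max\Big\{1,\sqrt{t\,h_t\det Q_{t-1}}\Big\}.$$

Let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $Q_{t-1}^{1/2}$. We have $h_t\le|z_t|^2/\sigma_1^2$ by (2) and $h_t|z_t|^2\le1$ by (3). Hence $h_t\le1/\sigma_1$.

Lemma 2 gives $\sigma_1\le\kappa_t$ and, by AM–GM, $\sigma_2\cdots\sigma_d\le e\kappa_t^{d-1}$. Therefore

$$\sqrt{h_t\det Q_{t-1}}\le\sigma_1^{1/2}\sigma_2\cdots\sigma_d\le e\kappa_t^{d-1/2},$$

which proves the bound on $B_t^*$. To finish, use $\kappa_T\le\frac32\sqrt{T/d}$ and the inequality $e\sqrt d\,(3/2)^{d-1/2}\le5^{d/2+1/4}$, which holds by induction on $d$. □

For the lower bound, we build up a large parameter in one coordinate, collect data on that coordinate, and then pass the parameter to the next. Each transfer gains a factor of order $\sqrt{T/d}$.

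*Proof of the lower bound.* We construct the design forwards, following Malek and Bartlett [2018, Lemma 2]. Given any vectors $z_t$, set

$$Q_0=I,\qquad Q_t=Q_{t-1}+z_tz_t^\top,\qquad h_t=z_t^\top Q_{t-1}^{-1}z_t,\qquad x_t=\sqrt{1+h_t}\,z_t.$$

The matrices $Q_t^{-1}$ satisfy the recursion in (1). They also satisfy its terminal condition if $\sum_th_tz_tz_t^\top=I$.

It suffices to build a prefix whose *cost* $\sum_th_tz_tz_t^\top$ is at most $I$. Indeed, write the unspent part as $\sum_{i\le d}a_iv_iv_i^\top$. For each $i$ in turn, append $z=\beta v_i$ with $\beta^4v_i^\top Q^{-1}v_i=a_i$, where $Q$ is the current matrix. Then pad with zeros.

Since $G\ge1$, we may assume $T\ge200d$. Put $q=\lfloor T/(33d)\rfloor\ge T/(50d)$ and $n=16q$. Let $e_1,\dots,e_d$ be the standard basis and $e_0=0$. For $i=1,\dots,d$, play two stages of $n$ rounds each.

- *Seeding.* Play $z_t=(\sqrt q\,e_{i-1}\pm e_i)/\sqrt n$ with alternating signs.
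- *Growing.* Play multiples of $e_i$ that raise $\sqrt{Q_{ii}}$ from $\sqrt2$ to $\sqrt q$ in equal steps.

Finish with one round $z=(q/4)^{1/4}e_d$. Including the completion, this uses at most $2dn+1+d\le T$ rounds.

We first check the cost. The matrix $Q$ is diagonal between stages. Seeding starts with $Q_{ii}=1$ and, for $i>1$, with $Q_{i-1,i-1}=q$. So it has $h_t\le2/n$ and costs at most $\frac2n(q\,e_{i-1}e_{i-1}^\top+e_ie_i^\top)$.

A growing step from $\sigma$ to $\sigma+\Delta$ has $\Delta\le\sqrt q/n\le\sigma$. Its cost in coordinate $i$ is $(2\sigma\Delta+\Delta^2)^2/\sigma^2\le9q/n^2$. The final round costs $\frac14e_de_d^\top$. The total is at most $(\frac2n+\frac9{16}+\frac14)I\preceq I$.

Next, let $m_i$ be the largest $i$th coordinate of a point of $\Theta_t$ at the end of the $i$th seeding stage. At that time $Q_{ii}=2$, so

$$m_i=\tfrac12\sum_{s\text{ in seeding stage }i}B_s^*\,|e_i^\top x_s|.$$

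In particular $m_1\ge\sqrt n/2=2\sqrt q$.

For $i<d$, a point $\theta$ attaining $m_i$ has $\theta_{i+1}=0$, and it belongs to all later sets $\Theta_t$. By Lemma 3, each round of the next seeding stage has

$$B_s^*\,|e_{i+1}^\top x_s|\ge|z_s^\top\theta|\,|e_{i+1}^\top z_s|=\sqrt q\,m_i/n.$$

Thus $m_{i+1}\ge\sqrt q\,m_i/2$, and $m_d\ge4(q/4)^{d/2}$. In the final round, Lemma 3 gives

$$B_t^*\ge(q/4)^{1/4}m_d/\sqrt2\ge(q/4)^{d/2+1/4}.\qquad\square$$

Taking $d=\lfloor T/600\rfloor$ shows that the growth factor can be exponential in $T$.

## 5 Calculating the Exponent of a Stationary Design

Polynomial growth also occurs for ordinary designs. In this section $d$ is fixed, and $\mu$ is a probability measure on $\mathbb R^d$ with finite, nonsingular second moment matrix $V$.

We say that $x_1,x_2,\dots$ has *limit law* $\mu$ if

$$\frac1t\sum_{s\le t}f(x_s)\to\int f\,d\mu$$

for every continuous $f$ that is positively homogeneous of degree two.

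Periodic sequences have a limit law. A stationary ergodic sequence with marginal $\mu$ almost surely has limit law $\mu$, by the ergodic theorem and the separability of the continuous functions on the sphere. If all moments of $\mu$ are finite, Borel–Cantelli also gives $|x_t|\le t^{o(1)}$.

Define the operator

$$(\mathcal Hg)(u)=\int|u^\top V^{-1}x|\,g(x)\,d\mu(x).$$

On $L^2(\mu)$ it is symmetric, with Hilbert–Schmidt norm $\sqrt d$. Its kernel is nonnegative, so its norm $\rho(\mu)$ is an eigenvalue with a nonnegative eigenfunction.

**Theorem 2.** *If $x_1,x_2,\dots$ has limit law $\mu$ and $|x_t|\le t^{o(1)}$, then*

$$G(x_1^T)=T^{\rho(\mu)-1+o(1)}\qquad\text{as }T\to\infty.$$

*Proof.* Take $V=I$ and write $\rho=\rho(\mu)$. We use $\rho\ge1$, which is proved independently in Theorem 3. For nonnegative $g\in L^2(\mu)$, the function $\mathcal Hg$ is a seminorm on $\mathbb R^d$ with $\mathcal Hg(u)\le|u|\,\|g\|_{L^2(\mu)}$.

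Fix $\epsilon\in(0,1)$ and $\alpha>0$. Let $g\ge0$ be continuous and positively homogeneous of degree one. Summation by parts gives

$$t^{-1-\alpha}\sum_{s<t}s^\alpha|u^\top x_s|\,g(x_s)\to\frac{\mathcal Hg(u)}{1+\alpha}.$$

The left sides are uniformly Lipschitz in $u$, so the convergence is uniform on the unit sphere.

By (3) and Lemma 2, $\|Q_t-\Pi_t\|\le T^{o(1)}$. Since $\Pi_t/t\to I$, we have $tP_t\to I$ uniformly for $T^\epsilon\le t\le T$. Taking $u=tP_tx_t$ yields, uniformly in that range,

$$\sum_{s<t}|x_t^\top P_tx_s|\,s^\alpha g(x_s)=t^\alpha\Big(\frac{\mathcal Hg(x_t)}{1+\alpha}+o(1)\,|x_t|\Big). \tag{4}$$

*Upper bound.* Let $1+\alpha>\rho$, and set

$$g=\sum_{k\ge0}(1+\alpha)^{-k}\mathcal H^k|\cdot|.$$

The series converges uniformly on the sphere, and $\mathcal Hg=(1+\alpha)(g-|\cdot|)$. Let $M=\max_{t<T^\epsilon}B_t^*$. By Theorem 1, $M=O(T^{\epsilon d})$.

For large $T$, we claim that $B_t^*\le M(1+t^\alpha g(x_t))$ for all $t\le T$. This is clear for $t<T^\epsilon$. For later $t$ we have $\sum_{s<t}|x_t^\top P_tx_s|=O(|x_t|)$, so induction and (4) give

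$$\sum_{s<t}|x_t^\top P_tx_s|B_s^*\le M\Big(O(|x_t|)+t^\alpha\big(g(x_t)-(1-o(1))|x_t|\big)\Big)\le Mt^\alpha g(x_t).$$

This proves the claim, and hence $G\le T^{\alpha+\epsilon d+o(1)}$.

*Lower bound.* We may assume $\rho>1$. Let $1<1+\alpha<\rho$. Take a nonnegative top eigenfunction $\varphi$ and identify it with the seminorm $\mathcal H\varphi/\rho$. Put $g_\delta=(\varphi-\delta|\cdot|)_+$.

As $\delta\downarrow0$, the seminorms $\mathcal Hg_\delta$ increase to $\rho\varphi$. Dini's theorem on the unit sphere of $\mathbb R^d/\ker\varphi$ gives a $\delta>0$ such that $g=g_\delta$ satisfies $\mathcal Hg\ge(1+\alpha)\varphi$.

Wherever $g>0$ we have $\varphi=g+\delta|\cdot|$. So for large $T$ and $T^\epsilon\le t\le T$, equation (4) implies

$$t^\alpha g(x_t)\le\sum_{s<t}|x_t^\top P_tx_s|\,s^\alpha g(x_s).$$

Let $M'=1+\max_{s<T^\epsilon}s^\alpha g(x_s)\le T^{\epsilon\alpha+o(1)}$. By induction, $t^\alpha g(x_t)\le M'B_t^*$ for all $t\le T$. The average of $g(x_t)^2$ over $T/2<t\le T$ tends to $\int g^2d\mu>0$. Hence $G\ge T^{\alpha-\epsilon\alpha-o(1)}$.

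In both bounds, let $\epsilon\to0$ and $\alpha\to\rho-1$. □

The range of the exponent is governed by a classical constant. The *maximal projection constant* $\lambda_d$ is the supremum, over real Banach spaces and their $d$-dimensional subspaces, of the infimum of the norms of projections onto the subspace. We use the following formula [Chalmers and Lewicki, 2010; see also Foucart and Skrzypek, 2017]:

$$\lambda_d=\sup\Big\{\big\|\,(|u_i^\top u_j|)_{i,j\le N}\big\|_{\mathrm{op}}:\ N\ge d,\ u_i\in\mathbb R^d,\ \sum_{i\le N}u_iu_i^\top=I\Big\}. \tag{5}$$

**Theorem 3.** *We have $\rho(\mu)\ge1$, with equality if and only if $\mu$ is supported on $d$ lines through the origin. Moreover, $\sup_\mu\rho(\mu)=\lambda_d$, and the supremum over limit laws of periodic designs is the same.*

*Proof.* Take $V=I$. For a unit vector $u$, the function $f(x)=|u^\top x|$ has norm one in $L^2(\mu)$, and

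$$\langle f,\mathcal Hf\rangle\ge\iint(u^\top x)(x^\top x')(u^\top x')\,d\mu(x)\,d\mu(x')=1.$$

If $\rho=1$, the integrand must be nonnegative for all $u$ and all $x,x'$ in the support. When $x,x'$ are linearly independent and not orthogonal, some $u$ makes it negative. So the support lies on $d$ orthogonal lines.

Conversely, if $\mu$ is carried by $d$ lines, then $V=I$ forces them to be orthogonal, each with second moment one. The kernel splits into $d$ rank-one blocks $|x||x'|$, each of norm one.

If $\mu$ has finitely many atoms $v_i$ with masses $\pi_i$, then $\mathcal H$ is unitarily equivalent to the matrix in (5) with $u_i=\sqrt{\pi_i}\,v_i$. Every norm in (5) arises from the periodic design that cycles through the $u_i$.

For general $\mu$, approximate the identity map in $L^2(\mu)$ by maps with finitely many values. The corresponding kernels converge in Hilbert–Schmidt norm, so $\rho(\mu)\le\lambda_d$. □

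Grünbaum's conjecture that $\lambda_2=4/3$ was proved by Chalmers and Lewicki [2010]. It is also known that $\lambda_3=(1+\sqrt5)/2$, $\lambda_7=5/2$ and $\lambda_{23}=14/3$ [Deręgowska and Lewandowska, 2023]. The worst exponents in these dimensions are therefore

$$\tfrac13,\qquad\tfrac{\sqrt5-1}2,\qquad\tfrac32,\qquad\tfrac{11}3.$$

The first is attained by cycling through three unit vectors at angles of $120^\circ$.

For centered Gaussian covariates with $V=I$, the function $|\cdot|$ is a positive eigenfunction. Thus $\rho=d\,\mathbb E|\omega_1|$, with $\omega$ uniform on the sphere. The exponent is $4/\pi-1$ in the plane and $1/2$ in three dimensions.

## 6 Reordering the Covariates

We now show that a change of order always removes the polynomial growth.

**Theorem 4.** *For every $d$ there is a constant $C_d$ such that any $T\ge3$ vectors spanning $\mathbb R^d$ can be ordered so that*

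$$G\le\exp\big(C_d\sqrt{\ln T\ln\ln T}\big).$$

In this section, $C_d$ and the constants in $O(\cdot)$ depend only on $d$, and $U$ is the Euclidean unit ball. The first lemma says that a long run of nearly parallel covariates causes only bounded growth, provided their direction is among the least explored.

**Lemma 4.** *Let $u$ be a unit vector, and let $\nu,L>0$ and $0<c\le1$. Suppose that*

$$Q_a\succeq\nu I,\qquad u^\top P_au\ge c/\nu,\qquad\sum_{a<s\le b}|z_s|^2\le L\nu.$$

*If the directions $z_s/|z_s|$, $a<s\le b$, are all within distance $\delta=\sqrt c/(24L)$ of $u$, then $F_{a,b}(U)\subseteq(6/\sqrt c)\,U$.*

*Proof.* Let $K=F_{a,b}(U)$ and $r=\max_{\theta\in K}|\theta|$. The sets $F_{a,t}(U)$ increase with $t$. Unrolling their definition, every $\theta\in K$ satisfies

$$Q_b\theta=Q_a\theta_0+\sum_sz_sz_s^\top\theta_s$$

for some $\theta_0\in U$ and $\theta_s\in K$. Equivalently, $\theta=\theta_0+P_a\sum_sz_sz_s^\top(\theta_s-\theta)$.

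Replacing $z_sz_s^\top$ by $|z_s|^2uu^\top$ changes it by at most $2\delta|z_s|^2$ in operator norm. Hence

$$\theta=\theta_0+\gamma P_au+\xi,\qquad\gamma=\sum_s|z_s|^2u^\top(\theta_s-\theta),\qquad|\xi|\le\eta:=4\delta Lr.$$

If $\theta$ maximizes $u^\top\theta$ on $K$, then $\gamma\le0$. By symmetry, $|u^\top\theta|\le1+\eta$ on all of $K$. For every $\theta\in K$ it follows that $|\gamma|\,u^\top P_au\le2+2\eta$.

Also $|P_au|^2\le u^\top P_au/\nu\le(u^\top P_au)^2/c$. Therefore

$$r\le(1+\eta)(1+2/\sqrt c)\le3/\sqrt c+r/2.\qquad\square$$

The second lemma orders a whole batch using few such runs.

**Lemma 5.** *Fix $\Pi_a\succ0$ and the multiset of covariates for rounds $a+1,\dots,b$. Suppose that each has $x^\top\Pi_a^{-1}x\le1$, and that $\Pi_b\preceq R\,\Pi_a$ with $R\ge3$. Then they have an ordering, depending only on these data, such that*

$$A(a,b)\le C_d\sqrt R\,(\ln R)^{C_d}$$

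*whenever $Q_t\preceq2\Pi_t$ for all $a\le t\le b$.*

*Proof.* Choose coordinates with $\Pi_b=I$. Put $c=1/(8d)$ and $L_0=4(72/\sqrt c)^d$, and note that $L_0\ge64d^2$.

Suppose that the order is fixed up to round $t$. Let $\nu$ be the least eigenvalue of $\Pi_t$, with unit eigenvector $w$, and let $L=\nu^{-1/(d+2)}$. While $L\ge L_0$, append a run as follows.

The remaining covariates have $\sum(w^\top x)^2=1-\nu\ge\frac12$ and $\sum|x|^2\le d$. Call a nonzero one *good* if $(w^\top x)^2\ge|x|^2/(4d)$. The others contribute at most $\frac14$ to the first sum, so the good ones have total mass $\sum|x|^2\ge\frac14$.

Let $\delta=\sqrt c/(24L)$. A maximal $\delta$-separated set of good directions has at most $(3/\delta)^d$ elements. So for some good direction $u$, the good covariates with directions within $\delta$ of $u$ have mass at least

$$\tfrac14(\delta/3)^d=L^{-d}/L_0\ge L\nu.$$

Each good covariate satisfies

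$$|x|^2\le4d\nu\,x^\top\Pi_t^{-1}x\le4d\nu\le L\nu/2. \tag{6}$$

We can therefore choose a run of them with mass between $L\nu/2$ and $L\nu$.

We have $Q_t\succeq\nu I$ and $u^\top P_tu\ge\frac12u^\top\Pi_t^{-1}u\ge c/\nu$. By Lemma 4, this run multiplies Euclidean radii by at most $6/\sqrt c$.

To count the runs, let $\Phi=-\ln\det\Pi_t$. Before each run,

$$1\le\Phi\le d\ln(1/\nu)=d(d+2)\ln L.$$

By the first inequality in (6), the run multiplies the determinant by at least $\sum x^\top\Pi_t^{-1}x\ge L/(8d)\ge\sqrt L$. It thus multiplies $\Phi$ by at most $1-\frac1{2d(d+2)}$. Initially $\Phi\le d\ln R$, so there are at most $1+2d(d+2)\ln(d\ln R)$ runs.

At the first time $t^*$ at which this procedure finds $L<L_0$, append the remaining covariates in any order. Lemma 3 gives $A(t^*,b)\le(2L_0^{d+2})^{d/2}$. Finally, $E_a\subseteq\sqrt R\,U$ and $U\subseteq\sqrt2\,E_{t^*}$. Multiplying these factors proves the claim. □

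*Proof of Theorem 4.* By Theorem 1, we may assume that $T$ is large in terms of $d$. Let $R=\lceil\exp\sqrt{\ln T\ln\ln T}\,\rceil$, so that $R\ge4d\ln\kappa_T$.

Divide the covariates into batches $j=0,1,\dots$ of sizes $n_j=2dR^j$, the last possibly smaller. Let $t_j\le4dR^j$ be the end of batch $j$. Choose each batch from the unused covariates to maximize $\det\Pi_{t_j}$. In particular $\Pi_{t_0}\succ0$.

We apply the standard exchange argument for optimal designs [Fedorov, 1972]. Write $\ell(x)=x^\top\Pi_{t_j}^{-1}x$. If batch $j$ is not the last, it contains a vector $v$ with $\ell(v)\le d/n_j$. Exchanging $v$ for a later covariate $x$ multiplies the determinant by at least $(1-\ell(v))(1+\ell(x))$. By maximality,

$$x^\top\Pi_{t_j}^{-1}x\le\frac d{n_j-d}\le R^{-j}\qquad\text{for every }x\text{ after batch }j.$$

Whatever the order within batches, this implies

$$\Pi_{t_{j+1}}\preceq(1+2dR)\,\Pi_{t_j},\qquad h_t\le\frac{4dR}t,\qquad Q_t\preceq2\Pi_t\ \text{ for }t\ge t_1. \tag{7}$$

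The middle claim uses $h_t\le R^{-j}$ in batch $j+1$ and $h_t\le1$ in batch $0$. For the last claim, (3) and Lemma 2 give $Q_t-\Pi_t\preceq R^{-1}(\sum_sh_s)\Pi_{t_1}\preceq\Pi_t$.

Order batches $0$ and $1$ arbitrarily, and each later batch by Lemma 5. Each later batch has amplification at most $\sqrt R\,H$, where $H=(\ln R)^{O(1)}$. An interval contained in one later batch, or in $[0,t_1]$, has amplification at most $R^{O(1)}$, by Lemmas 2 and 3 and (7).

For $1\le s\le t$, cut $(s,t]$ at $t_1,t_2,\dots$. This leaves at most two such intervals and some number $k$ of whole batches. The batch sizes give $R^k\le2Rt/s$. Hence

$$A(s,t)\le R^{O(1)}H^{2+\log_RT}\sqrt{t/s}.$$

Substituting this and the bound on $h_t$ from (7) into Lemma 3 gives

$$G\le R^{O(1)}H^{2+\log_RT}\sum_{s\le T}\frac1s.$$

Thus $\ln G=O(\ln R+\ln T\ln\ln R/\ln R)=O(\sqrt{\ln T\ln\ln T})$. □

## 7 Conclusion

The exact solution of the regression game applies to every design once the label bounds are allowed to vary. In fixed dimension, the variation required is of order $T^{d/2+1/4}$ in the worst case. It is $T^{\rho(\mu)-1+o(1)}$ for the stationary designs of Section 5, and $T^{o(1)}$ after a suitable reordering.

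These results concern exact optimality and do not measure how much MMS loses when (B) fails. We also have no lower bound matching Theorem 4. It remains open whether every design has an ordering whose growth factor is bounded in terms of $d$ alone.
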